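\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{{\rm D}}
\newcommand{\B}{{\rm B}}
\newcommand{\e}{{\rm e}}
\newcommand{\id}{{\rm id}}
\newcommand{\prox}{{\rm prox}}
\newcommand{\Proc}{{\mathcal P}}
\newcommand{\ball}[2]{{\rm B}[#1;#2]}
\newcommand{\oball}[2]{{\rm B}(#1;#2)}

\title{A quasi-polynomial form of Hadamard's inversion theorem\\ for d.c.\ mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hadamard's inversion theorem and its nonsmooth generalizations guarantee that
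an equation $f(x)=y$ has a well-conditioned solution, but they do not bound
the work needed to find it. This paper gives such a bound for mappings
$f:\R^n\to\R^p$ that are $\alpha$-covering and whose components are
differences of $L$-Lipschitz convex functions. With
$\kappa=\max\{1,L/\alpha\}$, a randomized continuation method, which uses only
$\alpha$, $L$ and values of $f$, reduces the residual by a factor $\epsilon$
within $(n\kappa)^{O(\log n+n-p)}\log(2/\epsilon)$ expected evaluations and
real arithmetic operations. Square systems in this class are thus solved at
quasi-polynomial cost, with no assumption of differentiability, injectivity or
nonsingularity of the generalized Jacobian. When $f$ is also bijective, the
normalized mean variation of the derivative of $f^{-1}$ is at most
$(n\kappa)^{O(\log n)}$. In this second estimate the order $\log n$ of the
exponent is shown to be optimal.
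\end{abstract}

\noindent{\bf Keywords:} Global inversion; covering property; difference of
convex functions; continuation method; oracle complexity; quantitative Sard
theorem.

\section{Introduction}

Global inversion theorems turn information that can be checked point by point
into the solvability of a nonlinear equation for every right-hand side. Their
prototype goes back to \cite{Hada06}.

\begin{theorem}[Hadamard's inversion theorem]\label{thm:Hadamard}
Let $f\in{\rm C}^1(\R^n,\R^n)$ and $\alpha>0$. If $\D f(x)$ is invertible and
$\|\D f(x)^{-1}\|\le\alpha^{-1}$ for every $x$, then $f$ is bijective and
$f^{-1}$ is $\alpha^{-1}$-Lipschitz.
\end{theorem}

Smoothness is inessential here. Pourciau \cite{Pour82} replaced the derivative
with Clarke's generalized Jacobian. Arutyunov and Zhukovskiy \cite{AruZhu19}
showed that continuity, local injectivity and covering at the rate $\alpha$
suffice. Starting from their result, Uderzo \cite{Uder23} obtained conditions
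in terms of strict estimators. He singled out the estimators whose
scalarizations are differences of sublinear functions, because these are
described by pairs of convex compacta and belong to constructive nonsmooth
analysis in the sense of \cite{DemRub95}.

This last class suggests the question studied below. \emph{Does a
representation by differences of convex functions make inversion effective?}
In other words, can the solution be found at a moderate cost when the
dimension is large?

For an $\alpha$-covering and $\ell$-Lipschitz mapping, searching a net of a
ball halves the residual with $(1+4\ell/\alpha)^n$ evaluations. The methods
that are known to do better rest on further assumptions. If the Jacobian is
Lipschitz continuous, Gauss--Newton schemes have iteration bounds that are
independent of the dimension \cite{Nest07}. Nonsmooth Newton and path search
methods \cite{FacPan03,Ralp94,Robi94} reduce the equation to a sequence of
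simpler, typically piecewise affine, ones, but their convergence theory does
not bound the cost of solving the latter. One can find in polynomially many
steps a point where the convex hull of nearby gradients of the residual comes
close to the origin \cite{ZLJSJ20}. Such a point, however, need not be near a
solution.

\begin{example}\label{ex:winding}
Identify $\R^2$ with $\mathbb C$ and let $f(x)=x^2/|x|$, $f(0)=0$. This mapping
is $1$-covering, and its components become sublinear after the addition of
$3|x|$. Since $f$ is even, its generalized Jacobian at $0$ contains the null
matrix, and $0$ is a Clarke stationary point of $|f(\cdot)-y|$ for every $y$.
\end{example}

For related problems without regularity, such as finding Brouwer fixed points
\cite{CheTen07,HiPaVa89} or points near a stationary point of a Lipschitz
function \cite{KorSha22}, exponentially many evaluations are necessary.

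The aim of this paper is to show that the exponential cost disappears for
square systems defined by differences of convex (d.c.) functions. Let
$f:\R^n\to\R^p$ be $\alpha$-covering, let its components be differences of
$L$-Lipschitz convex functions, and put $\kappa=\max\{1,L/\alpha\}$.
Theorem \ref{thm:main} provides a randomized method that reduces the residual
by a factor $\epsilon$ with an expected number of evaluations at most
$$
  (n\kappa)^{C(\log n+n-p)}\log(2/\epsilon).
$$
The convex functions need not be known to the method. For $p=n$ the bound is
quasi-polynomial. To the best of our knowledge, no bound subexponential in $n$
has appeared for this class, even for its bijective members. An exponential
dependence on $n-p$ cannot be avoided (Example \ref{ex:cone}).

The reason behind the bound is geometric. Near a corner of codimension $m$, a
d.c.\ mapping is almost affine in $n-m$ directions. Hence it can distort
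relative volumes only by a factor exponential in $m$, rather than in $n$. On
the other hand, the corners of codimension above $m/2$ have neighbourhoods whose
volume is exponentially small in $m$. It follows that, for a random right-hand
side, the codimension of the corners seen near a solution is halved whenever the
scale is reduced by a polynomial factor. For $p=n$, after $\log_2n$ reductions
only boundedly many nonsmooth directions are left.

The same mechanism gives a quantitative inverse function theorem. The inverse
of a bi-Lipschitz d.c.\ mapping of $\R^n$ is locally d.c.\ \cite{VesZaj89}
(see also the recent account in \cite{DCman}), whereas this fails in Hilbert
space \cite{KopMal90}. A direct change of variables bounds the mean variation
of $\D(f^{-1})$ by a quantity exponential in $n$. Theorem \ref{thm:second}
lowers this bound to $(n\kappa)^{C\log n}$, and Theorem \ref{thm:sharp} shows
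that the order of its exponent is optimal.

Some ingredients have well-known antecedents. The dimension of the singular
strata of a convex function is estimated in \cite{AlAmCa92}. Volume bounds for
approximate strata are the theme of \cite{CheNab13}, and quantitative forms of
Sard's theorem for smooth mappings are due to \cite{Yomd83}. Random homotopies
were used to avoid degeneracies in \cite{ChMaYo78}. What is needed here, and is
proved directly, are estimates whose constants are exponential in the
codimension only, so that they can be iterated.

Section \ref{Sect:2} contains these estimates. Section \ref{Sect:3} presents
the method, the main theorem and its consequences for the estimators of
\cite{Uder23}. Section \ref{Sect:4} deals with the second-order behaviour of
the inverse. Section \ref{Sect:5} lists what remains open.

The notation is as follows. Norms are Euclidean or the associated operator
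norms. The closed and open balls are $\ball{x}{r}$ and $\oball{x}{r}$, and
$\B_r=\ball{0}{r}$. The vectors $e_1,\dots,e_n$ form the canonical basis, and
cubes have edges parallel to them. The Lebesgue measure of $S$ is $|S|$. For a
surjective matrix $A$ we write $A^\dagger=A^\top(AA^\top)^{-1}$, so that
$\id-A^\dagger A$ is the orthogonal projection onto $\ker A$. The letters
$c,C$ denote positive absolute constants, which may change from line to line.
Throughout, $n\ge2$, $1\le p\le n$ and $d=n-p$.


\section{Partial flatness of d.c.\ mappings}\label{Sect:2}

We begin with the two properties that are assumed in the main theorem.

\begin{definition}
Let $U\subseteq\R^n$ be open and convex, and let $f:U\to\R^p$.
\begin{itemize}
\item[(i)] $f$ is \emph{$L$-d.c.} if each component can be written as
$f_i=f_i^+-f_i^-$, with $f_i^\pm$ convex and $L$-Lipschitz on $U$.
\item[(ii)] $f$ is \emph{$\alpha$-covering} if
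$\ball{f(x)}{\alpha r}\subseteq f(\ball{x}{r})$ whenever
$\ball{x}{r}\subseteq U$.
\end{itemize}
\end{definition}

In this section $f$ has both properties. After dividing by $\alpha$, we assume
that $f$ is $1$-covering and $\kappa$-d.c., with $\kappa\ge1$. Infimal
convolution with $\kappa\|\cdot\|$ extends each $f_i^\pm$ to a convex
$\kappa$-Lipschitz function on $\R^n$. We extend $f$ accordingly, while
covering is assumed only on $U$. Put
\begin{equation}\label{eq:const}
  \varphi=\sum_{i=1}^p(f_i^++f_i^-),\qquad M=2n\kappa,\qquad
  \Lambda=50M,\qquad \eta=\Lambda^{-3}.
\end{equation}
Thus $\Lambda\ge100n$. Both $f$ and $\varphi$ are $M$-Lipschitz, and
$\varphi-\langle w,f\rangle$ is convex whenever $\|w\|\le1$. If $f$ is
differentiable at $x\in U$, letting $r\to0$ in the covering property shows
that $\D f(x)$ maps the unit ball onto a set containing the unit ball. Hence
\begin{equation}\label{in:pinv}
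  \D f(x)\ \hbox{ is surjective and }\ \|\D f(x)^\dagger\|\le1.
\end{equation}

\begin{definition}[Partial flatness]
Let $m\ge0$ be an integer. The mapping $f$ is \emph{$m$-flat} on an open convex
set $W$ if there is a subspace $E\subseteq\R^n$ of codimension at most $m$ such
that
$$
  \|(\D f(x)-\D f(x'))e\|\le\eta\|e\|
$$
for all $e\in E$ and all points of differentiability $x,x'\in W$. We write
$$
  \Sigma(m,\rho)=\{x\in\R^n\ |\ f\hbox{ is not $m$-flat on }\oball{x}{\rho}\}.
$$
\end{definition}

\begin{remark}
Flatness passes to smaller sets and to larger $m$, and it always holds for
$m\ge n$. By compactness of the Grassmannians, $\Sigma(m,\rho)$ is open.
Suppose that $f$ is $m$-flat on $W$. Let $P$ be the orthogonal projection onto
$E^\bot$, and let $A$ be the derivative of $f$ at some point of $W$. Then
\begin{equation}\label{in:flat}
  \|f(x)-f(x')-A(x-x')\|\le\eta\|x-x'\|+2M\|P(x-x')\|,
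  \quad\forall x,x'\in W.
\end{equation}
For almost all pairs this follows by integration along the segment joining
them, and then for all pairs by continuity.
\end{remark}

The first estimate says that corners of high codimension occupy little volume.
Its essential feature is the absence of any factor exponential in $n$.

\begin{proposition}[Volume of the corners]\label{pro:volume}
For every cube $Q$ of side $r$, every $\rho>0$ and every $m\ge0$,
$$
  |\Sigma(m,\rho)\cap Q|\le
  \left(\Lambda^{20}\rho/r\right)^{(m+1)/2}|Q|.
$$
\end{proposition}

\begin{proof}
Set $\zeta=(\Lambda^{20}\rho/r)^{1/2}$. We may assume $\zeta<1$ and $m<n$. Put
$$
  \rho_1=\Lambda^4\rho,\qquad \varepsilon=\Lambda^5\rho,\qquad
  \lambda=r\Lambda^{-2},\qquad \tau=\zeta\Lambda^{-4},
$$
so that $\sqrt{\lambda\varepsilon}\le\lambda\tau/n$. Consider the
$\varepsilon$-subdifferential
$$
  S(x)=\{v\in\R^n\ |\ \varphi(z)\ge\varphi(x)+\langle v,z-x\rangle-\varepsilon,
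  \ \forall z\in\R^n\}.
$$
It is a convex compact subset of $\B_M$, and its graph is closed. Since
$2M\rho_1\le\varepsilon$, it contains $\partial\varphi(x')$ for every
$x'\in\ball{x}{\rho_1}$.

\emph{Step 1. If $S(x)$ lies within distance $\eta/5$ of an affine subspace of
dimension at most $m$, then $x\notin\Sigma(m,\rho)$.}
Let $E$ be the orthogonal complement of the direction of that subspace, and
let $e\in E$ be a unit vector. The function $\langle\cdot,e\rangle$ varies by
at most $2\eta/5$ on $S(x)$. Take $t=\rho_1/2$ and a point
$x'\in\oball{x}{\rho}$ at which $f$ is differentiable. For each unit vector
$w$, the convexity of $\varphi-\langle w,f\rangle$ gives
$$
  \left\langle w,\frac{f(x'+te)-f(x')}{t}-\D f(x')e\right\rangle
  \le\frac{\varphi(x'+te)-\varphi(x')}{t}-\varphi'(x';e)\le\frac{2\eta}{5}.
$$
The above difference quotients of $f$, taken at two points of
$\oball{x}{\rho}$, differ by at most $4M\rho/t\le\eta/5$. The claim follows.

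\emph{Step 2. If $x\in\Sigma(m,\rho)$, then
$|S(x)+\B_\tau|\ge(10/\zeta)^{m+1}|\B_\tau|$.}
By Step 1 one can choose $v_0,\dots,v_{m+1}\in S(x)$ so that each $v_i$,
$i\ge1$, is at distance more than $\eta/5$ from the affine hull of the
preceding ones. With $b=10\tau/\eta$, the points
$$
  v_0+b\sum_{i=1}^{m+1}k_i(v_i-v_0),\qquad k_i\in\mathbb Z,\quad
  0\le k_i\le\frac1{nb},
$$
belong to $S(x)$. Looking at the last index at which two choices of the $k_i$
differ, one sees that their mutual distances exceed $b\eta/5=2\tau$. Their
number is at least $(nb)^{-(m+1)}\ge(10/\zeta)^{m+1}$.

\emph{Step 3. One has $\int_Q|S(x)+\B_\tau|\,dx\le\e^2|\B_\tau||Q|$.}
Let $\prox=(\id+\lambda\partial\varphi)^{-1}$, a nonexpansive mapping defined
on $\R^n$. If $v\in S(x)$ and $x'=\prox(x+\lambda v)$, then
$v'=v+(x-x')/\lambda$ belongs to $\partial\varphi(x')$. The inequality
$\langle v'-v,x'-x\rangle\ge-\varepsilon$ gives
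$\|x-x'\|^2\le\lambda\varepsilon$, as in the Br{\o}ndsted--Rockafellar theorem.
Consequently, if $x\in Q$ and $z\in x+\lambda(S(x)+\B_\tau)$, then
$$
  z\in Q+\B_{2\lambda M}\qquad\hbox{and}\qquad
  \|x-\prox(z)\|\le\lambda\tau(1+1/n).
$$
Computing the measure of the set of such pairs $(x,z)$ in both orders, we get
$$
  \lambda^n\int_Q|S(x)+\B_\tau|\,dx\le
  (r+4\lambda M)^n\lambda^n(1+1/n)^n|\B_\tau|.
$$
Since $4\lambda M\le r/n$, the claim follows.

Steps 2 and 3 yield $|\Sigma(m,\rho)\cap Q|\le\e^2(\zeta/10)^{m+1}|Q|
\le\zeta^{m+1}|Q|$.
\end{proof}

Next we transfer this estimate to the range of $f$. The Lipschitz constant
alone would give a loss exponential in $n$. Flatness at a larger scale reduces
it to a loss exponential in $m+d$.

\begin{proposition}[A Sard-type estimate]\label{pro:sard}
Suppose that:
\begin{itemize}
\item[(i)] $f$ is $m$-flat on $\oball{\bar x}{2R}\subseteq U$, with $m\ge1$;
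\item[(ii)] $Y\subseteq\R^p$ is a closed ball of radius $s\le R$, and
$0<\rho\le s\Lambda^{-25}$.
\end{itemize}
Then, for every integer $k\ge0$,
$$
  \frac{|Y\cap f(\Sigma(k,\rho)\cap\ball{\bar x}{R})|}{|Y|}\le
  \left(\frac{\Lambda^7R}{s}\right)^{m}
  \left(\frac{\Lambda^4R}{\rho}\right)^{d}
  \left(\frac{\Lambda^{25}\rho}{s}\right)^{(k+1)/2}.
$$
\end{proposition}

\begin{proof}
Assume $\bar x=0$ and set $Z=\Sigma(k,\rho)\cap\B_R\cap f^{-1}(Y)$. We must
estimate $|f(Z)|/|Y|$. Take $A$ and $P$ as in (\ref{in:flat}), for
$W=\oball{0}{2R}$, and define
$$
  u(x)=A^\dagger(f(x)-Ax),\qquad
  G(x)=x+u(x)=(\id-A^\dagger A)x+A^\dagger f(x).
$$
By (\ref{in:pinv}) and (\ref{in:flat}),
\begin{equation}\label{in:u}
  \|u(x)-u(x')\|\le\eta\|x-x'\|+2M\|P(x-x')\|,\quad\forall x,x'\in\oball{0}{2R}.
\end{equation}
The convex body $K=A^\dagger Y+(\ker A\cap\B_{2R})$ contains $G(Z)$. It also
contains a ball of radius $s/M$, because $\|A\|\le M$. Put $\sigma=\rho\Lambda^{-3}$
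and $t=s\Lambda^{-3}$. Recall that a subset of a ball of radius $a$, in a space
of dimension at most $m$, has a $b$-net with at most $(1+2a/b)^m$ points.

\emph{Step 1.} The linear isomorphism $(y,w)\mapsto A^\dagger y+w$ maps
$Y\times(\ker A\cap\B_{2R})$ onto $K$. If $y=f(x)$ with $x\in Z$, and
$w\in\ker A$ is within distance $\sigma$ of $(\id-A^\dagger A)x$, then
$\|w\|\le2R$ and $A^\dagger y+w\in G(Z)+\B_\sigma$. By Fubini's theorem,
\begin{equation}\label{in:s1}
  \frac{|f(Z)|}{|Y|}\left(\frac{\sigma}{2R}\right)^d\le
  \frac{|G(Z)+\B_\sigma|}{|K|}.
\end{equation}

\emph{Step 2.} Tile $\R^n$ with cubes of side $b=\rho/(2n)$, and let $Z_1$ be
the union of those meeting $Z$. For each such cube $Q$, choose at most
$(2\Lambda^3)^m$ points $x_i\in Q\cap Z$ whose projections form a $\sigma$-net
of $P(Q\cap Z)$. Since $\eta\rho+2M\sigma+\sigma\le b/(2n)$, inequality
(\ref{in:u}) gives
$$
  G(Q\cap Z)+\B_\sigma\subseteq\bigcup_i\left(Q+u(x_i)+\B_{b/(2n)}\right).
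$$
Each set on the right has measure at most $\e|Q|$. Therefore
\begin{equation}\label{in:s2}
  |G(Z)+\B_\sigma|\le\e(2\Lambda^3)^m|Z_1|.
\end{equation}

\emph{Step 3.} One has $Z_1\subseteq\Sigma(k,2\rho)\cap(Z+\B_\rho)$. In a
tiling with cubes of side $s\Lambda^{-4}$, the cubes meeting $Z_1$ lie in
$Z+\B_t$. Applying Proposition \ref{pro:volume} to each of them, we get
\begin{equation}\label{in:s3}
  |Z_1|\le(\Lambda^{25}\rho/s)^{(k+1)/2}\,|Z+\B_t|.
\end{equation}

\emph{Step 4.} Take a $t$-net $\{v_i\}$ of $P(Z+\B_t)$ with at most $(5R/t)^m$
points. On the set $W_i=\{x\in Z+\B_t\ |\ \|Px-v_i\|\le t\}$ define
$u_i(x)=u(x-Px+v_i)$. All points involved lie in $\oball{0}{2R}$. By
(\ref{in:u}), $u_i$ is $\eta$-Lipschitz, $\|u_i-u\|\le2Mt$ on $W_i$, and $G$ is
$3M$-Lipschitz on $\oball{0}{2R}$. Thus $\id+u_i$ maps $W_i$ injectively into
$K+\B_{5Mt}$, with a $(1-\eta)^{-1}$-Lipschitz inverse. It follows that
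$$
  |W_i|\le(1-\eta)^{-n}(1+5M^2t/s)^n|K|\le2|K|,
$$
and hence
\begin{equation}\label{in:s4}
  |Z+\B_t|\le2(5\Lambda^3R/s)^m|K|.
\end{equation}
It remains to combine (\ref{in:s1})--(\ref{in:s4}) and to observe that
$2\e\cdot10^m\le\Lambda^m$.
\end{proof}


\section{Effective inversion via random continuation}\label{Sect:3}

A \emph{method} may ask for the value of $f$ at any point of $U$. It computes
with real numbers, and it may draw uniform and Gaussian random variables. No
derivative of $f$ and no d.c.\ decomposition is available to it.

Until Theorem \ref{thm:main} we keep the normalization of Section
\ref{Sect:2}. Put
$$
  m_j=2^{j+2}(d+1),\qquad \gamma_j=(1+10/\Lambda)^{j+1},
$$
and let $J$ be the least integer $j\ge0$ with $m_j\ge n$. Then
$J\le\log_2n$ and $\gamma_J\le\e^{1/10}$.

\begin{definition}
A triple $(x,y,\delta)$, with $\delta>0$, is \emph{admissible} if
$\|f(x)-y\|\le\delta$ and $\oball{x}{\Lambda\delta}\subseteq U$. A point $x'$ is
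\emph{$j$-acceptable} for it if
$$
  \|x'-x\|\le\gamma_j\delta\qquad\hbox{and}\qquad\|f(x')-y\|\le\delta/\Lambda.
$$
\end{definition}

We define procedures $\Proc_0,\dots,\Proc_J$, which act on an admissible triple
and either return a point or report failure. In each of them
$s=\delta\Lambda^{-26}$, and a \emph{random start} is a point $a$ drawn uniformly
from the cube with centre $x$ and side $\delta\Lambda^{-3}$. By Proposition
\ref{pro:volume},
\begin{equation}\label{in:start}
  f\hbox{ is $0$-flat on }\oball{a}{\Lambda s}
  \hbox{ with probability at least }1-1/\Lambda.
\end{equation}

\medskip\noindent{\bf Procedure $\Proc_0(x,y,\delta)$.}
Perform up to $\lceil4\Lambda^{20d+16}\rceil$ independent trials of the
following kind.
\begin{enumerate}
\item Draw a random start $a$, and form the matrix $A$ with columns
$(f(a+se_i)-f(a))/s$.
\item Draw a standard Gaussian vector $z\in\R^n$, and put
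$\tilde x=x+\delta z$.
\item If $A$ is surjective and $\tilde x\in\oball{x}{\Lambda\delta}$, compute
$x'=\tilde x-A^\dagger(f(\tilde x)-y)$. Return $x'$ if it is $0$-acceptable,
testing its distance from $x$ first.
\end{enumerate}
If no trial returns a point, report failure.

\medskip\noindent{\bf Procedure $\Proc_j(x,y,\delta)$, for $1\le j\le J$.}
Put $\delta'=\delta\Lambda^{-400}$.
\begin{enumerate}
\item Draw a random start $a$ and, independently, a uniform point $w$ of
$\B_s\subseteq\R^p$.
\item Consider the path made of the segment from $f(a)$ to $f(a)+w$, followed by
the segment from $f(a)+w$ to $y+w$. Divide each segment into the least number of
equal parts of length at most $(1-1/\Lambda)\delta'$. Call the nodes
$y_0=f(a),y_1,\dots,y_T=y+w$.
\item Put $x_0=a$. For $i=1,\dots,T$, run $\Proc_{j-1}(x_{i-1},y_i,\delta')$
independently up to $\lceil\Lambda^2\rceil$ times, and let $x_i$ be the first
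point returned. If there is none, report failure.
\item Return $x_T$.
\end{enumerate}

The first procedure is a Newton step from a random point. It succeeds when that
point is accurate in a few critical directions, which never have to be
identified.

\begin{proposition}\label{pro:proc}
Let $(x,y,\delta)$ be admissible and $0\le j\le J$. Then:
\begin{itemize}
\item[(t)] $\Proc_j(x,y,\delta)$ makes at most $\Lambda^{403j+20d+17}$
evaluations, all in $\oball{x}{\Lambda\delta}$, and any point it returns is
$j$-acceptable;
\item[(tt)] if $f$ is $m_j$-flat on $\oball{x}{\Lambda\delta}$, it returns a
point with probability at least $1/2$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{The case $j=0$.} A trial makes at most $n+3$ evaluations, so (t) is clear.
To prove (tt), let $E$ and $P$ correspond to the flatness of $f$ on
$\oball{x}{\Lambda\delta}$. By covering there is $x^*\in\ball{x}{\delta}$ with
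$f(x^*)=y$.

Fix a start $a$ for which the event in (\ref{in:start}) occurs, and let $A_0$ be
the derivative of $f$ at a point of $\oball{a}{\Lambda s}$. By (\ref{in:flat})
on that ball, the columns of $A-A_0$ have norm at most $\eta$. So
$\|A-A_0\|\le\sqrt n\,\eta$, and (\ref{in:pinv}) shows that $A$ is surjective
with $\|A^\dagger\|\le2$. Let $\Pi$ be the orthogonal projection onto
$E^\bot+\ker A$, a space of dimension $k\le m_0+d=5d+4$. Write
$v=\tilde x-x^*$ and consider the independent events
\begin{equation}\label{in:events}
  \|\Pi v\|\le\delta\Lambda^{-3},\qquad\qquad\|z-\Pi z\|\le2\sqrt n.
\end{equation}
The second has probability at least $3/4$. The first asks a standard Gaussian
vector in dimension $k$ to fall into a ball of radius $\Lambda^{-3}$ whose centre
has norm at most $1$. Its probability is at least
$$
  \e^{-1}(2\pi)^{-k/2}\left(2\Lambda^{-3}/\sqrt n\right)^k\ge\e^{-1}\Lambda^{-4k}.
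$$
If both occur, then $\|v\|\le4\sqrt n\,\delta$, so that
$\tilde x\in\oball{x}{\Lambda\delta}$. Moreover,
$$
  x'-x^*=(\id-A^\dagger A)v-A^\dagger\bigl(f(\tilde x)-f(x^*)-Av\bigr).
$$
Using (\ref{in:flat}) on $\oball{x}{\Lambda\delta}$ with the matrix $A_0$,
together with (\ref{in:events}), we obtain
$$
  \|x'-x^*\|\le\|\Pi v\|+2\bigl(2\sqrt n\,\eta\|v\|+2M\|\Pi v\|\bigr)
  \le(1+16n+4M)\frac{\delta}{\Lambda^3}\le\frac{\delta}{\Lambda^2}.
$$
Hence $x'$ is $0$-acceptable. One trial therefore succeeds with probability at
least $\frac14\Lambda^{-20d-16}$, and (tt) follows.

\emph{The case $j\ge1$, assertion (t).} We argue by induction. The path has
length at most $(1+1/\Lambda)\delta$, so
$$
  T\le(1+4/\Lambda)\delta/\delta'\le2\Lambda^{400}.
$$
As long as no failure is reported, one has $\|f(x_i)-y_i\|\le\delta'/\Lambda$ and
$$
  \|x_i-x\|\le\|a-x\|+T\gamma_{j-1}\delta'\le\gamma_j\delta\le2\delta.
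$$
Thus the next triple $(x_i,y_{i+1},\delta')$ is admissible, and
$\oball{x_i}{\Lambda\delta'}\subseteq\oball{x}{\Lambda\delta}$. At the end,
$\|f(x_T)-y\|\le s+\delta'/\Lambda\le\delta/\Lambda$. The count of evaluations
follows from $1+T\lceil\Lambda^2\rceil\le\Lambda^{403}$.

\emph{The case $j\ge1$, assertion (tt).} Put $k=m_{j-1}$, $R=3\delta$,
$\rho=2\Lambda\delta'$ and
$$
  Z=\Sigma(k,\rho)\cap\ball{x}{R}.
$$
Given $a$, the number of nodes on the second segment is fixed, and each of them
is uniformly distributed in a ball of radius $s$. By Proposition \ref{pro:sard}
with $m=2k$, such a node belongs to $f(Z)$ with probability at most
$$
  \Lambda^{68k}\,\Lambda^{404d}\,\Lambda^{-173k}\le\Lambda^{-420},
$$
because $k\ge4(d+1)$. So, except with probability $1/\Lambda+2\Lambda^{-20}$,
the event in (\ref{in:start}) occurs and no node of the second segment lies in
$f(Z)$.

Fix such $a$ and $w$. We claim that $f$ is $k$-flat on
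$\oball{x_{i-1}}{\Lambda\delta'}$ at every step reached, whatever points were
returned before. The first segment takes at most $2s/\delta'$ steps, each of
which moves the current point by at most $2\delta'$. During these steps the ball
in question lies in $\oball{a}{5s}$, where $f$ is $0$-flat. If $y_i$ is on the
second segment, covering provides $x^*\in\ball{x_{i-1}}{\delta'}\subseteq
\ball{x}{R}$ with $f(x^*)=y_i$. Then $x^*\notin Z$, so $f$ is $k$-flat on
$\oball{x^*}{\rho}\supseteq\oball{x_{i-1}}{\Lambda\delta'}$. This proves the claim.

By the inductive hypothesis, each step reached fails with conditional probability
at most $2^{-\Lambda^2}$. The total probability of failure is thus at most
$$
  1/\Lambda+2\Lambda^{-20}+2\Lambda^{400}2^{-\Lambda^2}<1/2.\qedhere
$$
\end{proof}

At the top level no flatness has to be assumed, and the main result follows.

\begin{theorem}[Effective solvability of d.c.\ equations]\label{thm:main}
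Let $U\subseteq\R^n$ be open and convex, $f:U\to\R^p$, $x_0\in U$, $y\in\R^p$
and $\epsilon\in(0,1)$. Put $r_0=\|f(x_0)-y\|$ and suppose that:
\begin{itemize}
\item[(i)] $f$ is $L$-d.c.;
\item[(ii)] $f$ is $\alpha$-covering;
\item[(iii)] $\oball{x_0}{4r_0/\alpha}\subseteq U$.
\end{itemize}
Let $\kappa=\max\{1,L/\alpha\}$. There is a randomized method, depending only on
$n,p,\alpha,L,x_0,y,\epsilon$, such that:
\begin{itemize}
\item[(t)] almost surely it returns a point $x$ with
$\|f(x)-y\|\le\epsilon r_0$ and $\|x-x_0\|\le2r_0/\alpha$;
\item[(tt)] its expected number of evaluations of $f$ and of arithmetic
operations is at most
$$
  (n\kappa)^{C(\log n+n-p)}\log(2/\epsilon).
$$
\end{itemize}
\end{theorem}

\begin{proof}
Assume $\alpha=1$ and $r_0>0$. Since $m_J\ge n$, Proposition \ref{pro:proc}(tt)
applies to $\Proc_J$ on every admissible triple. By a \emph{call} we mean running
$\Proc_J$ until it returns a point, which takes at most two runs on average.

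Divide the segment from $f(x_0)$ to $y$ into at most $\Lambda+3$ parts of length
at most $(1-1/\Lambda)r_0/\Lambda$. Starting from $x_0$, follow its nodes by calls
with $\delta=r_0/\Lambda$. This brings the residual down to at most
$r_0\Lambda^{-2}$. Then make calls with target $y$ and
$\delta=r_0\Lambda^{-i}$, for $i=2,3,\dots$, until the residual is at most
$\epsilon r_0$. The total displacement is at most
$$
  \e^{1/10}(1+3/\Lambda+2/\Lambda^2)r_0<2r_0,
$$
and always $\Lambda\delta\le r_0$. By (iii), all the triples used are admissible.

There are at most $\Lambda+4+\log(1/\epsilon)$ calls. Each makes on average at
most $2\Lambda^{403\log_2n+20d+17}$ evaluations, and the method performs
polynomially many (in $n$) operations per evaluation. Since $\Lambda=100n\kappa$,
assertion (tt) follows.
\end{proof}

A bijection with $\alpha^{-1}$-Lipschitz inverse is $\alpha$-covering, and its
residual controls the distance from the solution. This gives the following
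complement to Theorem \ref{thm:Hadamard} and to its generalizations in
\cite{AruZhu19,Pour82,Uder23}.

\begin{corollary}[Effective global inversion]
Let $f:\R^n\to\R^n$ be an $L$-d.c.\ bijection with $\alpha^{-1}$-Lipschitz
inverse, and let $\kappa=\max\{1,L/\alpha\}$. For all $x_0$, $y$ and
$\epsilon\in(0,1)$, the point $f^{-1}(y)$ can be computed within distance
$\epsilon\|f(x_0)-y\|/\alpha$ at an expected cost of
$(n\kappa)^{C\log n}\log(2/\epsilon)$ evaluations and arithmetic operations.
\end{corollary}

The d.c.\ structure may also belong to estimators of $f$ rather than to $f$,
provided that they are valid on balls of a fixed radius.

\begin{corollary}[Effective solvability via estimators]\label{cor:est}
Let $f:\R^n\to\R^p$ and $\rho>0$. Suppose that for every $x$ there is a mapping
$h_x:\oball{x}{\rho}\to\R^p$ such that:
\begin{itemize}
\item[(i)] $h_x(x)=f(x)$, and $f-h_x$ is $(\alpha/8)$-Lipschitz on
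$\oball{x}{\rho}$;
\item[(ii)] $h_x$ is $L$-d.c.\ and $\alpha$-covering.
\end{itemize}
With $r_0$, $\kappa$ and $\epsilon$ as in Theorem \ref{thm:main}, a point with
residual at most $\epsilon r_0$ can be found with an expected number of
evaluations of the mappings $h_x$ at most
$$
  (n\kappa)^{C(\log n+n-p)}\left(\frac{r_0}{\alpha\rho}+\log\frac2\epsilon\right).
$$
\end{corollary}

\begin{proof}
At a point $x$ with residual $r$, put $t=\min\{r,\alpha\rho/4\}$. Let $y'$ be the
point at distance $t$ from $f(x)$ on the segment towards $y$. Theorem
\ref{thm:main} gives $x'$ with $\|h_x(x')-y'\|\le t/4$ and
$\|x'-x\|\le2t/\alpha$. By (i), $\|f(x')-y'\|\le t/2$, so the residual at $x'$ is
at most $r-t/2$. It suffices to iterate.
\end{proof}

\begin{example}
(i) The estimators of \cite[Section 3]{Uder23} are translates of positively
homogeneous mappings, whose components are differences of support functions of
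convex compacta. They are $L$-d.c.\ if these compacta lie in $\B_L$. By
homogeneity they are $\alpha$-covering whenever their linear openness bound at
the origin exceeds $\alpha$. The injectivity hypothesis of
\cite[Theorem 3.4]{Uder23} is not needed in Corollary \ref{cor:est}.

(ii) Let $F:\oball{x_0}{R}\to\R^n$ be $\ell$-Lipschitz with $\beta$-Lipschitz
derivative. The complementarity problem for $F$ is the equation with components
$\min\{x_i,F_i(x)\}=0$. With $q(x)=\frac\beta2\|x-x_0\|^2$, the identity
$$
  \min\{x_i,F_i\}=(x_i+q)-\max\{q,\,x_i-F_i+q\}
$$
shows that its left-hand side is $(1+\ell+\beta R)$-d.c.

(iii) Let $f:\R^n\to\R^n$ be a composition of $H+1$ affine mappings, alternating
with the componentwise positive part. Suppose that each matrix has at most $W$
columns and entries bounded by $b\ge1$. Since
$\max\{u-v,0\}=\max\{u,v\}-v$, the mapping $f$ is $(Wb)^{H+1}$-d.c. Thus, if the
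depth $H$ is fixed and $W,b,1/\alpha$ are polynomial in $n$, the equations defined
by an $\alpha$-covering network are solved at quasi-polynomial cost, although $f$
may have exponentially many affine pieces.
\end{example}

The exponential dependence on $n-p$ is due to the problem itself. This follows
from the familiar device of hiding a narrow cone (compare \cite{KorSha22}).

\begin{example}\label{ex:cone}
For a unit vector $z\in\R^{d+1}$, let
$$
  h_z(u)=\max\{4\langle z,u\rangle,\,2\|u\|\}-3\|u\|,\qquad u\in\R^{d+1}.
$$
Outside the open cone $\{\langle z,u\rangle>\|u\|/2\}$ this function equals
$-\|u\|$. Inside the cone its gradient has norm at least $1$, and
$h_z(\pm z)=\pm1$. So at every point it has unit directions of ascent and of
descent at rate at least $1$. For $\alpha<1$, the functions
$\pm h_z-\alpha\|\cdot-u\|$ therefore attain their maxima over $\ball{u}{r}$ on
the boundary. It follows that $h_z$ is $1$-covering.

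Hence $f_z(u,u')=(h_z(u),u')$, with $u'\in\R^{p-1}$, is $1$-covering and $4$-d.c.
For $x_0=0$ and $y=(1,0,\dots,0)$, any decrease of the residual requires a point
with $u$ in the cone. Until such a point is evaluated, the values observed do not
depend on $z$. For uniformly random $z$, a fixed $u$ lies in the cone with
probability at most $\e^{-(d+1)/8}$, by the standard bound for spherical caps.
Thus, on some $f_z$, a method making $T$ evaluations decreases the residual with
probability at most $(T+1)\e^{-(d+1)/8}$.
\end{example}


\section{Second-order behaviour of the inverse}\label{Sect:4}

The halving of the codimension also controls how much the preimage of a typical
line bends.

\begin{theorem}[Mean variation of the derivative of the inverse]\label{thm:second}
Let $f:\R^n\to\R^n$. Suppose that:
\begin{itemize}
\item[(i)] $f$ is $L$-d.c.;
\item[(ii)] $f$ is bijective, and $g=f^{-1}$ is $\alpha^{-1}$-Lipschitz.
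\end{itemize}
Let $\kappa=\max\{1,L/\alpha\}$. Then, for every compact convex set $Y$ containing
a ball of radius $s>0$ and for every $h\in\R^n$,
$$
  \frac1{|Y|}\int_Y\|\D g(y+h)-\D g(y)\|\,dy\le
  (n\kappa)^{C\log n}\,\frac{\|h\|}{\alpha s}.
$$
\end{theorem}

\begin{proof}
Assume $\alpha=1$ and $t=\|h\|>0$, and use the notation (\ref{eq:const}). Put
$t'=2\sqrt n\,t$. For a convex function $\psi$ let
$$
  \omega_\psi(x)=\frac2t\sum_{i=1}^n
  \bigl(\psi(x+t'e_i)+\psi(x-t'e_i)-2\psi(x)\bigr).
$$
Any two subgradients of $\psi$ at points of $\ball{x}{t}$ differ by at most
$\omega_\psi(x)$. Indeed, after subtracting an affine function one has $\psi\ge0$
and $\psi(x)=0$. Then $\psi\le t\omega_\psi(x)/2$ on the convex hull of the points
$x\pm t'e_i$, which contains $\ball{x}{2t}$. So the subgradients in question have
norm at most $\omega_\psi(x)/2$.

Apply this to the functions $f_i^\pm$ and write $\omega=\omega_\varphi$. Since $f$
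and $g$ preserve null sets and $\|\D g\|\le1$, for almost every $y$ we get
\begin{equation}\label{in:osc}
  \|\D g(y+h)-\D g(y)\|\le\|\D f(g(y+h))-\D f(g(y))\|\le\omega(g(y)).
\end{equation}
The integral of the $i$-th second difference of $\varphi$ along a line parallel to
$e_i$ is at most $2Mt'^2$. Hence, for every cube $Q$ of side $r$,
\begin{equation}\label{in:mean}
  \frac r{|Q|}\int_Q\omega\,dx\le16n^2Mt\le\Lambda^3t.
\end{equation}

Let $\mu(S)=|f(S)|=\int_S|\det\D f|\,dx$. Suppose that $f$ is $m$-flat on an open
cube, with $m\ge1$, and let $A,A'$ be two derivatives of $f$ there. Their singular
values lie in $[1,M]$. Hadamard's determinant inequality, in an orthonormal basis
adapted to $E$, gives
\begin{equation}\label{in:det}
  |\det(A^{-1}A')|\le(1+\eta)^nM^m\le\Lambda^m.
\end{equation}
Let $\Phi(m)$ be the supremum of $r\mu(Q)^{-1}\int_Q\omega\,d\mu$ over all open
cubes $Q$, of any side $r$, on which $f$ is $m$-flat. By (\ref{in:mean}) and
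(\ref{in:det}), $\Phi(m)\le\Lambda^{m+3}t<\infty$.

Let $m\ge8$ and $\theta=1/\lceil\Lambda^{50}\rceil$. Take a cube $Q$ of side $r$ on
which $f$ is $2m$-flat, and divide it into cubes of side $\theta r$. Those on which
$f$ is not $m$-flat lie in $\Sigma(m,n\theta r)$. By Proposition \ref{pro:volume}
and (\ref{in:det}), their share of $\mu(Q)$ is at most
$$
  \Lambda^{2m}(\Lambda^{21}\theta)^{m/2}\le\theta^{m/4}\le\theta^2.
$$
On these cubes $f$ is still $2m$-flat. Consequently
$\Phi(2m)\le\theta^{-1}(\Phi(m)+\theta^2\Phi(2m))$, whence
$$
  \Phi(2m)\le\Lambda^{51}\Phi(m).
$$
Iterating from $m=8$ gives $\Phi(n)\le\Lambda^{51\log_2n+11}t$, and this bound
applies to all cubes.

Finally, tile $\R^n$ with cubes of side $r=s\Lambda^{-3}$. The images of those
meeting $g(Y)$ lie in $Y+\B_{s/n}$, a set of measure at most $\e|Y|$. Therefore
$$
  \int_Y\omega(g(y))\,dy=\int_{g(Y)}\omega\,d\mu\le\e|Y|\,\Phi(n)/r,
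$$
and (\ref{in:osc}) concludes the proof.
\end{proof}

One might expect the true order of the above estimate to be polynomial. The next
result shows that it is not.

\begin{theorem}[Optimality of the exponent]\label{thm:sharp}
Let $n=2^q$ with $q\ge1$, and let $N\ge6n$ be an integer. There is a
${\rm C}^\infty$ diffeomorphism $f$ of $\R^n$, with inverse $g$, such that:
\begin{itemize}
\item[(t)] $f$ is $N^C$-d.c., and $g$ is $N^C$-Lipschitz;
\item[(tt)] $\displaystyle\int_{[0,1]^n}|\partial_1^2g_1|\,dy\ge\tfrac12N^{\log_2n}$.
\end{itemize}
In particular, the exponent $C\log n$ in Theorem \ref{thm:second} cannot be
replaced with $o(\log n)$.
\end{theorem}

\begin{proof}
\emph{Step 1: a planar mapping.} Put $\gamma=N^{-2}$. For $0\le i<N$ let
$I_i=[i/N+\gamma,(i+1)/N-\gamma]$, an interval of length $\ell=1/N-2\gamma$. Choose:
\begin{itemize}
\item smooth functions $\beta_i:\R\to[0,1]$, equal to $1$ on $I_i$ and compactly
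supported in $(i/N,(i+1)/N)$;
\item increasing smooth diffeomorphisms $a_i,b_i$ of $\R$, equal to the identity
outside a compact subset of $(0,1)$, such that $a_i$ maps $[\gamma,1-\gamma]$
affinely onto $I_i$, and $b_i$ maps $I_i$ onto $I_0$ by a translation.
\end{itemize}
For $0\le j\le q$ let $T_j=((j+1)\gamma,1-(j+1)\gamma)$ and
$O_j=\bigcup_ia_i(T_j)$. For $j\ge1$ choose a smooth $\tau_j:\R\to[0,1]$, equal to
$1$ on $O_j$ and compactly supported in $O_{j-1}$. All these functions can be
obtained by smoothing piecewise affine ones, so that their first two derivatives,
as well as $1/a_i'$ and $1/b_i'$, are bounded by $N^C$.

For $\chi\in[0,1]$ define $G_\chi(u,v)=(u',v')$ by
$$
  v'=v+\chi\sum_i\beta_i(u)(a_i(v)-v),\qquad
  u'=u+\chi\sum_i\beta_i(v')(b_i(u)-u).
$$
Each formula is a convex combination of increasing functions of the variable being
moved. Thus $G_\chi$ is a diffeomorphism, equal to the identity for $\chi=0$ and
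outside a fixed compact subset of $(0,1)^2$. The derivatives of order one and two
of $G_\chi^{\pm1}$ with respect to $(u,v,\chi)$ are bounded by $N^C$. Moreover,
\begin{equation}\label{eq:stack}
  G_1(u,v)=(u-i/N,\,a_i(v)),\quad\forall(u,v)\in I_i\times T_0.
\end{equation}

\emph{Step 2: doubling the dimension.} We construct diffeomorphisms $F_j$ of
$\R^{2^j}$, for $0\le j\le q$. At stage $j$ each coordinate $x_k$ has a reference
interval, whose length $\delta_k$ is at least $\ell^j$, with equality for $k=1$. Let
$\hat x_k$ be the increasing affine rescaling of $x_k$ that takes this interval onto
$[0,1]$, and put
$$
  W_j=\{x\in\R^{2^j}\ |\ \hat x_1\in(0,1),\ \hat x_k\in O_j\hbox{ for }k\ge2\}.
$$
Start with $F_0=\id$ and the interval $[0,1]$.

Given stage $j-1$, take the product of two copies of it. Let $u$ and $v$ be the first
coordinates of the two copies. Let $\chi$ be the product of the values
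$\tau_j(\hat x_k)$ over all the other coordinates. Define $\Gamma_j$ by applying
$G_\chi$ to $(\hat u,\hat v)$ and leaving the other coordinates fixed. Set
$$
  F_j=(F_{j-1}\times F_{j-1})\circ\Gamma_j^{-1}.
$$
The new reference interval of $u=x_1$ is $\{\hat u\in I_0\}$, and the other
reference intervals are kept. Finally, let $f=F_q$.

\emph{Step 3: proof of (t).} The diffeomorphism $\Gamma_j$ preserves
$V=W_{j-1}\times W_{j-1}$ and is the identity outside a compact subset of $V$. On
$W_j\subseteq V$ one has $\chi=1$. By (\ref{eq:stack}) and induction,
\begin{equation}\label{eq:diag}
  \D F_j={\rm diag}(1,\nu,\dots,\nu)\ \hbox{ on }W_j,\qquad
  \nu=(1-2\gamma)/\ell\in[1,2N].
\end{equation}
So near a point outside $V$ the mapping $F_j$ coincides with
$F_{j-1}\times F_{j-1}$. Near a point of $V$ it is $\Gamma_j^{-1}$ followed by an
affine mapping, whose matrix is diagonal with entries in $[1,2N]$. For this reason
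the constants of different stages do not multiply.

Let $\delta_k\ge\ell^{j-1}$ be the lengths used in the definition of $\Gamma_j$. The
mappings $\Gamma_j^{\pm1}-\id$ are $\ell^{j-1}$ times functions of the rescaled
coordinates whose first two derivatives are bounded by $N^C$. Since $n\le N$, it
follows that
$$
  \|\D\Gamma_j^{\pm1}\|\le N^C,\qquad
  \|\D^2\Gamma_j^{-1}[h,h]\|\le N^C\sum_k h_k^2/\delta_k,
$$
with $C$ independent of $j$. By induction, $F_j$ and $F_j^{-1}$ are
$N^C$-Lipschitz, again with $C$ independent of $j$.

Let $\psi_k$ be a smooth, convex, $1$-Lipschitz function on $\R$ with
$\psi_k''\ge1/\delta_k$ on the corresponding reference interval. Put $\varphi_0=0$.
Let $\varphi_j$ be the sum of $\varphi_{j-1}$ on the two copies and of
$N^C\sum_k\psi_k(x_k)$, with a sufficiently large absolute $C$. The local
description of $F_j$ gives, by induction,
$$
  \|\D^2F_j[h,h]\|\le\D^2\varphi_j[h,h].
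$$
The first partial derivatives of $\varphi_j$ are bounded by $jN^C$. Thus
$f_i=(f_i+\varphi_q)-\varphi_q$ is a decomposition as required in (t).

\emph{Step 4: proof of (tt).} The point $g(y)$ is computed by $n-1$ applications of
the planar mappings, arranged in a binary tree. Call an application \emph{regular}
if its rescaled input lies in $(\bigcup_i{\rm int}\,I_i)\times T_q$. Let $y$ be
uniform in $[0,1]^n$. Condition on the regularity of all the applications that feed a
given one. By (\ref{eq:stack}) and induction, its parameter $\chi$ equals $1$ and its
rescaled input is uniform in $(0,1)^2$. It is then irregular with probability at most
$2/N+2(q+1)/N^2\le3/N$. Hence all the applications are regular with probability at
least $1-3n/N\ge1/2$.

Therefore a set of points $(y_2,\dots,y_n)$ of measure at least $1/2$ admits some
$y_1$ for which all the applications are regular. Fix such a point and let $y_1$ vary.
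The second inputs of the $q$ applications involving the first coordinate do not depend
on $y_1$. Applying (\ref{eq:stack}) $q$ times, we find $N^q$ disjoint subintervals of
$[0,1]$, each of which is mapped by $y_1\mapsto g_1(y)$ onto one and the same interval,
by a translation. On them $\partial_1g_1=1$, and between two consecutive ones
$\partial_1g_1$ must take a negative value. The variation of $\partial_1g_1$ on this
line is thus at least $2(N^q-1)\ge N^q$. Integration gives (tt).

For the last assertion, take $Y=[0,1]^n$ and $h=te_1$ in Theorem \ref{thm:second},
divide by $t$ and let $t\to0$. By (t), both $n\kappa$ and $1/\alpha$ can be taken to be
at most $N^C$.
\end{proof}


\section{Conclusions}\label{Sect:5}

For mappings given by differences of Lipschitz convex functions, the covering property
leads to a method for finding solutions, whose cost for square systems is
quasi-polynomial in the dimension and in the ratio $L/\alpha$. Local injectivity, which
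the global inversion theorems need for uniqueness, plays no part in this. The numerical
exponents in the procedures were chosen to keep the estimates simple, and no practical
efficiency is claimed for them.

Two questions are left open. Theorem \ref{thm:sharp} shows that the exact continuation
path may change direction a quasi-polynomial number of times on average. It is not a
lower bound for arbitrary methods, so a polynomial method for square d.c.\ systems is
not excluded here. It is also not settled here whether the bound of Theorem
\ref{thm:main} can be attained without randomization.


\end{document}
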